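\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{define}[theorem]{Definition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bT}{\mathbf{T}}

\begin{document}

\title{Privacy Preserving Event Detection with\\ Optimal Error Exponent Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a network of sensors that must decide whether their measurement distributions are close together or far apart, when the dependence among the sensors is unknown. Wang and Wong showed that the sensors' marginal types attain the best type-I error exponent if the type-II error need only vanish. Their test falls short of the optimal tradeoff between the two exponents, for which they used the joint type. We prove that marginal types attain the entire optimal tradeoff, for every diameter measure, finite alphabet, and number of sensors. The type-II exponent improves by a factor that is unbounded even with three sensors. Every exponent pair strictly inside the optimal region is attained with a number of bits per sensor that depends on neither the observation length nor the network size. Under the decisional Diffie--Hellman assumption, the test can be executed so that a coalition of all but one sensor learns only the decision. For testing equality of the marginals on a large enough alphabet, zero-modulo-sum obfuscation alone attains the optimal tradeoff.
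\end{abstract}

\begin{IEEEkeywords}
Event detection, $K$-sample problem, error exponent, Blackwell order, privacy protection.
\end{IEEEkeywords}

\section{Introduction}

In distributed event detection, a fusion center bases its decision on reports from sensors that observe a common environment. Both communication cost and privacy favor reports that each sensor can form from the type (empirical distribution) of its own measurements. Such reports discard all information on how the measurements of different sensors line up in time. In this paper, we show that discarding this information has no effect on the worst-case error exponents of the generalized $K$-sample problem of Wang and Wong~\cite{WW}. We then give privacy-preserving protocols that attain these exponents.

\subsection{$K$-sample problem}

In the formulation of~\cite{WW}, a diameter measure of the $K$ marginal distributions is at most $d_0$ when the event is absent and at least $d_1$ when it is present. The joint distribution is otherwise arbitrary. Let $\beta^*(\alpha)$ be the best worst-case type-II exponent compatible with a worst-case type-I exponent $\alpha$. By~\cite[Theorem~6]{WW}, the Hoeffding test~\cite{Hoeffding} on the joint type attains $\beta^*(\alpha)$. By the same theorem, thresholding the diameter of the marginal types attains the extreme type-I exponent, where the type-II error is only required to vanish. A numerical example in~\cite{WW} shows that the diameter test is suboptimal elsewhere. Our main result, Theorem~\ref{thm:main}, is that a different function of the marginal types attains $\beta^*(\alpha)$ for every $\alpha$.

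Marginal types also arise in zero-rate multiterminal testing~\cite{HK,SP,Watanabe}. There the joint distributions are specified, and the best zero-rate exponents are generally smaller than the centralized ones. For independent samples, optimality of the Jensen--Shannon test goes back to Gutman~\cite{Gutman}, and recent refinements appear in~\cite{GCG,HRK,Ramdas}. With independence, the marginal types are sufficient statistics, so the difficulty treated here does not arise. Two-sample testing under an unknown coupling is studied in~\cite{hidden} in terms of calibration and detection rates.

The work closest to our method is that of de Oliveira, Ishii, and Lin~\cite{OIL}. They consider a single decision based on sources with known marginals and unknown correlation. For two states, they show that the least favorable joint experiment is the Blackwell supremum~\cite{Blackwell,BR} of the marginal experiments, and they construct robustly optimal strategies from it. We use their way of turning a dominating experiment into a coupling. Our additional step is Lemma~\ref{lem:glue}. It merges two unrelated joint explanations of the same marginal types, one under each hypothesis, into a single joint distribution that is close to both hypotheses. The idea behind this step is related to the composition of tradeoff functions in group privacy~\cite{DRS}.

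\subsection{Privacy protection}

Secure computation has been applied to hypothesis testing in~\cite{AMS,NMP,KNPS}. It could evaluate the Hoeffding test on the raw measurements, but every sample would then be an input to the protocol. Theorem~\ref{thm:main} reduces each sensor's input to a short summary, whose length can be held fixed at an arbitrarily small loss in the exponents. Our first protocol evaluates the resulting test with the conditional gate of Schoenmakers and Tuyls~\cite{ST}. It reveals only the decision, whereas the protocol of~\cite{WW} reveals the sum of the square-root types. It needs the decisional Diffie--Hellman (DDH) assumption, which is more specific than the generic public-key encryption assumed in~\cite{WW}.

\subsection{Zero-modulo-sum obfuscation}

Zero-modulo-sum (ZMS) obfuscation~\cite{WW,secagg} needs only generic encryption, but it computes only sums. Theorem~\ref{thm:add} shows that sums suffice when $d_0=0$ and the alphabet has at least $3K$ letters. Our second protocol therefore attains the full tradeoff with the assumptions and message pattern of~\cite{WW}. The cryptographic constructions in both protocols are known. The contribution of this paper lies in the detection theorems that determine what the protocols need to compute.

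\section{Notation and Assumptions}

\subsection{Basic Notation}

There are $K\ge2$ sensors and a finite alphabet $\X$ with $|\X|\ge2$. Logarithms are to base $2$. We write $H$ for entropy, $h$ for binary entropy, $D$ for Kullback--Leibler divergence, and $\|p-q\|=\max_S|p(S)-q(S)|$ for total variation distance. A vector of $K$ distributions on $\X$ is written $\bp=[p_k]$, and its average is $\bar p=\frac1K\sum_kp_k$. The set of joint distributions on $\X^K$ with marginals $\bp$ is $\Gamma(\bp)$.

\begin{define}
A \emph{diameter measure}~\cite{WW} is a continuous function $d(\bp)\ge0$ that vanishes exactly when $p_1=\dots=p_K$. We call it \emph{additive} if
\[
d(\bp)=\sum_{x\in\X}\phi(\bp(x)),\quad \bp(x)=[p_1(x),\dots,p_K(x)],
\]
where $\phi:[0,\infty)^K\to[0,\infty)$ is homogeneous of degree one and invariant under cyclic shifts of its arguments.
\end{define}

For $P\in\Gamma(\bp)$, we put $d(P)=d(\bp)$. The \emph{Hellinger diameter} used in~\cite{WW} is
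\begin{align}
d(\bp)&=\frac12\sum_{k,l}\sum_x\Big(\sqrt{p_k(x)}-\sqrt{p_l(x)}\Big)^2\notag\\
&=K^2-\sum_x\Big(\sum_k\sqrt{p_k(x)}\Big)^2. \label{eq:hell}
\end{align}
It is additive and convex.

\subsection{Cryptographic Assumptions}

Let $n$ be the security parameter. Attackers are circuits of size polynomial in $n$. The advantage of a circuit in distinguishing two experiments is the absolute difference between its probabilities of outputting $1$ in them.

The first protocol uses a group $\mathbb G=\langle g\rangle$ of odd prime order $\ell$. We write $\varepsilon_{\rm DDH}$ for the largest advantage in distinguishing $(g^s,g^r,g^{sr})$, with $s,r$ independent and uniform in $\mathbb Z_\ell$, from a uniform element of $\mathbb G^3$.

The second protocol uses a public-key scheme with error-free decryption that is secure under chosen-plaintext attack (CPA)~\cite{KL}. We write $\varepsilon_{\rm CPA}$ for the largest advantage in distinguishing encryptions of two chosen messages.

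Both maxima are over circuits of a polynomial size large enough to run the attacker, the protocol, and the winning test of Section~\ref{sec:priv}. The respective assumptions state that these quantities are negligible in $n$.

\section{Event Detection}

\subsection{Problem Formulation}

The network observes $t$ independent vectors in $\X^K$ with a common distribution. Sensor $k$ sees the $k$th coordinates $\mathbf X_k\in\X^t$, whose type is $T_k$. Write $\bT=[T_k]$. Under hypothesis $H_\theta$, $\theta\in\{0,1\}$, the common distribution lies in
\[
\cP_\theta=\bigcup_{\bp\in\A_\theta}\Gamma(\bp),
\]
where $\A_0$ and $\A_1$ are nonempty sets of marginal vectors. The generalized $K$-sample problem is the case
\begin{equation}\label{eq:ksample}
\A_0=\{\bp:d(\bp)\le d_0\},\quad \A_1=\{\bp:d(\bp)\ge d_1\},
\end{equation}
with $0\le d_0<d_1$.

A test that accepts $H_0$ on $\mathcal R_t\subseteq\X^{Kt}$ has worst-case error probabilities
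\[
\mu_t=\sup_{P\in\cP_0}P^t(\mathcal R_t^c),\qquad
\lambda_t=\sup_{P\in\cP_1}P^t(\mathcal R_t).
\]
A sequence of tests \emph{achieves} $(\alpha,\beta)$ if $\liminf-\frac1t\log\mu_t\ge\alpha$ and $\liminf-\frac1t\log\lambda_t\ge\beta$.

Our decision statistic is built from
\[
J(\bq\|\bp)=\min_{Q\in\Gamma(\bq),\,P\in\Gamma(\bp)}D(Q\|P).
\]
The proposed test accepts $H_0$ if and only if
\begin{equation}\label{eq:test}
J_0(\bT)<\alpha,\quad\text{where } J_0(\bq)=\inf_{\bp\in\A_0}J(\bq\|\bp).
\end{equation}
Although $J$ is defined by an optimization over distributions on $\X^K$, it has a simple planar description.

\begin{lem}\label{lem:hull}
Let $F$ be the largest convex function on $[0,1]$ such that $F(q_k(S))\le p_k(S)$ for all $k$ and all $S\subseteq\X$. Then
\[
J(\bq\|\bp)=-\int_0^1\log F'(u)\,du .
\]
\end{lem}

The proof is in Appendix~\ref{app:lemmas}. For each $k$, only the initial segments $S$ of the support of $q_k$, sorted by increasing $p_k/q_k$, are needed. Hence $J$ is evaluated by sorting and taking the lower convex hull of at most $K|\X|+1$ points.

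\subsection{Error Exponents}

As in~\cite{WW}, define
\begin{equation}\label{eq:beta}
\beta^*(\alpha)=\inf_{\substack{Q,\ P_0\in\cP_0,\ P_1\in\cP_1:\\ D(Q\|P_0)<\alpha}}D(Q\|P_1),
\end{equation}
where $Q$ ranges over all distributions on $\X^K$. The value $\infty$ is allowed.

\begin{theorem}\label{thm:main}
Let $\A_0,\A_1$ be arbitrary nonempty sets of marginal vectors, and let $\alpha>0$.
\begin{enumerate}
\item[(i)] No sequence of tests, even with access to all measurements, achieves $(\alpha,\beta)$ with $\beta>\beta^*(\alpha)$.
\item[(ii)] The test~\eqref{eq:test} achieves $(\alpha,\beta^*(\alpha))$. More precisely, for every $t$,
\begin{align*}
\mu_t&\le(t+1)^{K(|\X|-1)}\,2^{-t\alpha},\\
\lambda_t&\le(t+1)^{K(|\X|-1)}\,2^{-t\beta^*(\alpha)}.
\end{align*}
\item[(iii)] For every $0<\delta<1$, there is a test in which each sensor reports one of at most $(6/\delta)^{|\X|}$ messages and, for every $t$,
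\begin{align*}
\mu_t&\le(6/\delta)^{K|\X|}\,2^{-t[(1-\delta)\alpha-h(\delta)]},\\
\lambda_t&\le(6/\delta)^{K|\X|}\,2^{-t[(1-\delta)\beta^*(\alpha)-h(\delta)]}.
\end{align*}
Each message is a function of the sensor's type. Neither this function nor the fusion rule depends on $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Part (i) is the classical converse, stated for~\eqref{eq:ksample} in~\cite[Theorem~6(iii)]{WW}. Parts (ii) and (iii) are new. They strengthen~\cite[Theorem~6(v)]{WW} from one extreme exponent to the whole optimal region.

The test~\eqref{eq:test} does not involve $\A_1$. Applying the theorem with $\A_1=\{\bp\}$ shows that this one test is optimal against every alternative marginal vector $\bp$, with the worst case taken over its couplings. We do not claim optimality against each individual coupling. The proof also shows that the bounds in (ii) and (iii) hold if, with the marginals fixed, an adversary chooses a new coupling at each time after seeing the past.

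For additive diameters on large alphabets, a simpler statistic is optimal. Put $\bar D(\bq\|\bp)=\frac1K\sum_kD(q_k\|p_k)$ and
\[
\bar\beta(\alpha)=\inf_{\substack{\bq,\ \bp_0\in\A_0,\ \bp_1\in\A_1:\\ \bar D(\bq\|\bp_0)<\alpha}}\bar D(\bq\|\bp_1).
\]

\begin{theorem}\label{thm:add}
Consider~\eqref{eq:ksample} with an additive diameter. Suppose that $|\X|\ge4K$, or that $d_0=0$ and $|\X|\ge3K$. Then $\beta^*(\alpha)=\bar\beta(\alpha)$ for all $\alpha>0$. The test that accepts $H_0$ when $\inf_{\bp\in\A_0}\bar D(\bT\|\bp)<\alpha$ satisfies
\[
\mu_t\le(t+1)^{|\X|-1}2^{-t\alpha},\quad
\lambda_t\le(t+1)^{|\X|-1}2^{-t\beta^*(\alpha)}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:add}.
\end{proof}

When $d_0=0$, this statistic is the Jensen--Shannon divergence
\begin{equation}\label{eq:js}
I(\bT)=H(\bar T)-\frac1K\sum_kH(T_k),
\end{equation}
because $\frac1K\sum_kD(T_k\|r)=I(\bT)+D(\bar T\|r)$ for every distribution $r$.

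The next result measures the gain over the test of~\cite{WW}.

\begin{prop}\label{prop:gain}
Take the Hellinger diameter with $K\ge3$, $|\X|\ge K+1$, $d_0=0$, and $d_1=K$. Let $a_K=\log\frac K{K-1}$ and $\alpha=za_K$ with $0<z<1$. Then
\[
\beta^*(\alpha)\ge(1-z)a_K .
\]
In contrast, if tests that accept $H_0$ when $d(\bT)<\gamma_t$ achieve $(\alpha,\beta)$ for some thresholds $\gamma_t$, then
\[
\beta\le\frac{(1-z)^2\log e}{K-2}.
\]
\end{prop}
\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

Since $a_K\ge(\log e)/K$, the ratio of these bounds is at least $1/(3(1-z))$. It is unbounded as $z\to1$, already for three sensors and four letters.

\section{Privacy Preserving Protocols}

\subsection{Threat Model}

We adopt the model of~\cite{WW}. All messages are public. The attacker controls the fusion center and a set $\cL$ of $L$ sensors, and knows their measurements $\mathbf X_{\cL}$. These sensors carry out the prescribed operations on their true inputs. However, the attacker may choose their key pairs and random numbers as functions of everything seen so far, including the honest messages of the current step. Formally, the attacker outputs these choices, and the corresponding messages are computed from them.

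\subsection{Decision-only Protocol}\label{sec:protA}

Write the decision $\hat\theta$ as a circuit of NAND gates acting on the bits of the sensors' reports. Let $C$ be the number of input bits plus the number of gates. The circuit is evaluated as follows~\cite{ST}.

\paragraph*{Phase 1} Sensor $k$ draws a uniform $\Psi_k\in\mathbb Z_\ell$ and publishes $\Phi_k=g^{\Psi_k}$. Let $\Phi=\prod_k\Phi_k$. An \emph{encryption} of $y\in\mathbb Z_\ell$ is a pair $(g^r,\Phi^rg^y)$. Anyone can form encryptions of affine combinations by taking componentwise products and powers. A sensor \emph{refreshes} a pair by multiplying it by $(g^r,\Phi^r)$ with a new uniform $r$. To \emph{open} a pair $(c_1,c_2)$, every sensor publishes $c_1^{\Psi_k}$, which reveals $g^y=c_2/\prod_kc_1^{\Psi_k}$.

\paragraph*{Phase 2} For each of its input bits $b$, a sensor publishes a refreshed copy of $(1,g^b)$. The gates are then processed in order. For a gate with encrypted inputs $a,b\in\{0,1\}$, start from encryptions of $2a-1$ and $b$. In turn, each sensor $k$ draws a uniform sign $s_k\in\{\pm1\}$, raises both current pairs to the power $s_k$, refreshes them, and publishes them. After all $K$ turns, the first pair is opened to give
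\begin{equation}\label{eq:sign}
\sigma=(2a-1)\prod_ks_k .
\end{equation}
The second pair raised to the power $\sigma$ encrypts $y=(2a-1)b$. The gate output $1-ab=1-(y+b)/2$ is an affine combination of encrypted values.

\paragraph*{Phase 3} The output wire is opened to give $\hat\theta$.

The protocol computes the circuit exactly and communicates $O(KC)$ group elements. With Theorem~\ref{thm:main}(iii) and a fixed $\delta$, the size $C$ is independent of $t$. Letting $\delta\to0$ slowly achieves $(\alpha,\beta^*(\alpha))$ itself, with $C$ growing as slowly as desired.

For a general diameter, $C$ may be exponential in $K|\X|$. For the Hellinger diameter, this does not happen.

\begin{lem}\label{lem:poly}
For the Hellinger diameter and rational $d_0$, a number $\hat J$ with $|\hat J-J_0(\bT)|\le1/t$ can be computed in time polynomial in $K$, $|\X|$, $\log t$, and the bit length of $d_0$.
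\end{lem}

The proof is in Appendix~\ref{app:lemmas}. For rational $\alpha$, accept $H_0$ when $\hat J<\alpha-1/t$. Acceptance implies $J_0(\bT)<\alpha$, and rejection implies $J_0(\bT)\ge\alpha-2/t$. So Theorem~\ref{thm:main}(ii) holds for this polynomial-size circuit, with an extra factor of $4$ in the bound on $\mu_t$.

\subsection{ZMS Protocol}\label{sec:protB}

Suppose that $d$ is additive, $d_0=0$, and $|\X|\ge3K$. These conditions hold in the spectrum sensing example of~\cite{WW}, where $|\X|=128$ and $K\le8$. Fix a power of two $N>K\lceil t\log|\X|\rceil$. Sensor $k$ forms $\mathbf V_k\in\mathbb Z_N^{|\X|}$ from the counts $tT_k(x)$ of all letters but one, together with $\lceil tH(T_k)\rceil$. The protocol of~\cite{WW} is run on these vectors.

\paragraph*{Phase 1} Every sensor generates a key pair and publishes its public key.

\paragraph*{Phase 2} For each $l\ne k$, sensor $k$ draws a uniform $\mathbf R_{k,l}\in\mathbb Z_N^{|\X|}$ and sends it to sensor $l$, encrypted entry by entry. It sets $\mathbf R_{k,k}=-\sum_{l\ne k}\mathbf R_{k,l}$.

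\paragraph*{Phase 3} Sensor $l$ publishes $\mathbf G_l=\mathbf V_l+\sum_k\mathbf R_{k,l}$.

The masks cancel in $\sum_l\mathbf G_l$, and the choice of $N$ prevents overflow. The fusion center thus obtains $\bar T$ and
\[
\hat I=H(\bar T)-\frac1{Kt}\sum_k\lceil tH(T_k)\rceil ,
\]
which satisfies $I(\bT)-1/t<\hat I\le I(\bT)$. It accepts $H_0$ when $\hat I<\alpha-1/t$. The bounds of Theorem~\ref{thm:add} then hold with an extra factor of $2$ in $\mu_t$.

\section{Privacy Analysis}\label{sec:priv}

\subsection{Main Result}

Let the measurements $\mathbf X=[\mathbf X_k]$ have an arbitrary distribution. After the protocol, the attacker outputs an estimate $\hat Y$. She wins if $(\hat Y,\mathbf X)\in\mathcal W$, where $\mathcal W$ is any efficiently decidable set. The type estimation attack of~\cite{WW} is the case in which $\hat Y$ must lie near the honest sensors' square-root types.

\begin{theorem}\label{thm:priv}
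Define $Z$ and $\varepsilon$ as follows.
\begin{enumerate}
\item[(i)] For the decision-only protocol with $L\le K-1$,
\[
Z=(\hat\theta,\mathbf X_{\cL}),\qquad \varepsilon=2KC\,\varepsilon_{\rm DDH}.
\]
\item[(ii)] For the ZMS protocol with $L\le K-2$,
\[
Z=\Big(\sum_{k\notin\cL}\mathbf V_k,\mathbf X_{\cL}\Big),\quad
\varepsilon=(K-L-1)|\X|\,\varepsilon_{\rm CPA}.
\]
\end{enumerate}
Given $Z$, let $\hat Y'$ have the same conditional distribution as $\hat Y$ and be conditionally independent of $\mathbf X$. Then, for every value $z$ of positive probability,
\begin{multline*}
\Pr\big((\hat Y,\mathbf X)\in\mathcal W\mid Z=z\big)\\
\le\Pr\big((\hat Y',\mathbf X)\in\mathcal W\mid Z=z\big)+2\varepsilon .
\end{multline*}
\end{theorem}

The bound has the form of~\cite[Theorem~7]{WW}. In (i), the guesser $\hat Y'$ is given only the corrupted measurements and the decision, which the fusion center must learn in any protocol. In (ii), the disclosed aggregate has the same dimension as that in~\cite{WW}. It is a different aggregate, and we do not claim that it reveals less.

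\subsection{A Useful Lemma}

\begin{lem}\label{lem:sim}
In both cases of Theorem~\ref{thm:priv} and for every fixed $\mathbf X=\mathbf x$, the real execution can be distinguished with advantage at most $\varepsilon$ from a modified execution in which the distribution of the attacker's view depends on $\mathbf x$ only through $Z$.
\end{lem}

\begin{proof}
The experiments below run the attacker, so they know her keys and random numbers. Fix an honest sensor $j$.

\emph{Case (i).} First rewrite the real execution without using $\Psi_j$. The plaintext $y$ of every opened pair can be computed from $\mathbf x$ and the signs. Compute the share of sensor $j$ as
\[
c_2\,g^{-y}\prod_{k\ne j}c_1^{-\Psi_k},
\]
which equals $c_1^{\Psi_j}$. Compute each honest refreshing factor as $(\xi_1,\xi_2\,\xi_1^{\sum_{k\ne j}\Psi_k})$ with $(\xi_1,\xi_2)=(g^r,\Phi_j^r)$.

In the modified execution, replace every such $(\xi_1,\xi_2)$ by an independent uniform pair. There are at most $2KC$ honest refreshes. Replacing them one at a time changes the distinguisher's output probability by at most $\varepsilon_{\rm DDH}$ per step.

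Now all pairs published by honest sensors are independent and uniform. At each gate, $s_j$ affects nothing that is published before the opening. Hence the sign~\eqref{eq:sign} is uniform and independent of the past, and $s_j$ is never used again. The opening shares are determined by the public pairs, the keys $\Psi_k$ with $k\ne j$, and the opened values. The last opened value is $\hat\theta$. The view can therefore be sampled from $Z$.

\emph{Case (ii).} Let $\mathcal H$ be the set of honest sensors. For $l\in\mathcal H\setminus\{j\}$, replace the encryptions of $\mathbf R_{j,l}$ by encryptions of zero, while still using the true masks in Phase~3. The experiment knows all masks and needs no honest private key. Replacing these $(K-L-1)|\X|$ ciphertexts one at a time costs at most $\varepsilon$ in total.

The masks $\mathbf R_{j,l}$, $l\in\mathcal H\setminus\{j\}$, are now uniform and independent of the view before Phase~3 and of all other off-diagonal masks. The same is then true of $[\mathbf G_l]_{l\in\mathcal H\setminus\{j\}}$. The remaining message $\mathbf G_j$ is determined by
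\[
\sum_{l\in\mathcal H}\mathbf G_l=\sum_{l\in\mathcal H}\mathbf V_l+\sum_{k\in\cL}\sum_{l\in\mathcal H}(\mathbf R_{k,l}-\mathbf R_{l,k}).
\]
Again the view can be sampled from $Z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:priv}}

Let $\hat Y_{\mathbf x}$ be the attacker's output on input $\mathbf x$. If $\mathbf x$ and $\mathbf x'$ both give $Z=z$, two applications of Lemma~\ref{lem:sim} yield
\[
\Pr\big((\hat Y_{\mathbf x},\mathbf x)\in\mathcal W\big)\le\Pr\big((\hat Y_{\mathbf x'},\mathbf x)\in\mathcal W\big)+2\varepsilon .
\]
Average over $\mathbf x$ and $\mathbf x'$ drawn independently from the conditional distribution of $\mathbf X$ given $Z=z$. \hfill$\square$

\section{Conclusion}

When two hypotheses constrain only the sensors' marginal distributions, the marginal types achieve every worst-case error exponent pair that the raw measurements achieve. For the generalized $K$-sample problem, this extends the result of Wang and Wong from one extreme exponent to the full tradeoff. The optimal test can be run under DDH while disclosing only its decision. For equality testing with an additive diameter and at least $3K$ letters, ZMS obfuscation is enough.

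\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsubsection*{Useful properties}

The first lemma is Blackwell's comparison theorem for two hypotheses~\cite{Blackwell}. We include a proof for the form that we need.

\begin{lem}\label{lem:black}
Let $A_0,A_1$ be distributions on a finite set $\mathcal Z$, and let $p_0,p_1$ be distributions on $\X$. Suppose that for every $S\subseteq\X$ there is a function $\tau:\mathcal Z\to[0,1]$ with
\[
\sum_z\tau(z)A_0(z)\ge p_0(S),\qquad\sum_z\tau(z)A_1(z)\le p_1(S).
\]
Then some channel $W$ from $\mathcal Z$ to $\X$ satisfies $A_0W=p_0$ and $A_1W=p_1$.
\end{lem}
\begin{proof}
The set of pairs $(A_0W,A_1W)$ is compact and convex. Its support function in the direction $(c_0,c_1)$ is $\sum_z\psi(A_0(z),A_1(z))$, where $\psi(a,b)=\max_x(c_0(x)a+c_1(x)b)$. By separation, it suffices to prove
\[
\sum_x\psi(p_0(x),p_1(x))\le\sum_z\psi(A_0(z),A_1(z)).
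\]
On $[0,\infty)^2$, $\psi$ is a linear function plus a nonnegative combination of functions $(a-\gamma b)_+$ with $\gamma>0$. Linear functions give equality. For $(a-\gamma b)_+$, take $S=\{x:p_0(x)>\gamma p_1(x)\}$. Then
\[
p_0(S)-\gamma p_1(S)\le\sum_z\tau(A_0-\gamma A_1)\le\sum_z(A_0-\gamma A_1)_+ ,
\]
as required.
\end{proof}

We apply this lemma to distributions on $\mathbb R$ consisting of finitely many atoms and a step-function density. Any finite collection of these reduces to a finite set: merge each interval on which all the densities are constant into one point. This preserves divergences. A half-line becomes the function $\tau$ that gives the fraction of each interval, or atom, that it covers.

The next lemma is the main step.

\begin{lem}\label{lem:glue}
Let $0\le\delta<1$. For $\theta\in\{0,1\}$, let $Q_\theta\in\Gamma(\bq_\theta)$ and $P_\theta\in\Gamma(\bp_\theta)$ satisfy $D(Q_\theta\|P_\theta)<\infty$. Suppose that $\|q_{0,k}-q_{1,k}\|\le\delta$ for every $k$. Then there are $P_0'\in\Gamma(\bp_0)$, $P_1'\in\Gamma(\bp_1)$, and a single distribution $Q'$ on $\X^K$ such that, for both values of $\theta$,
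\[
(1-\delta)D(Q'\|P'_\theta)\le D(Q_\theta\|P_\theta)+h(\delta).
\]
\end{lem}

\begin{proof}
\emph{Step 1: placing both pairs on a line.} List the points $v$ in the support of $Q_0$ in nonincreasing order of $P_0(v)/Q_0(v)$. Assign to them consecutive intervals of lengths $Q_0(v)$ that fill $I_0=[0,1]$. Let $f_0$ equal $P_0(v)/Q_0(v)$ on the interval of $v$. Let $A_0$ have density $f_0$ on $I_0$, with its remaining mass in an atom at $-1$.

Likewise, list the support of $Q_1$ in \emph{nondecreasing} order of $P_1(v)/Q_1(v)$. Assign intervals of lengths $Q_1(v)$ that fill $I_1=[\delta,1+\delta]$, and let $f_1$ be the corresponding ratio. Let $A_1$ have density $f_1$ on $I_1$, with its remaining mass in an atom at $2$.

Each $f_\theta$ is positive on $I_\theta$, and
\begin{equation}\label{eq:intD}
-\int_{I_\theta}\log f_\theta=D(Q_\theta\|P_\theta).
\end{equation}
For $E\subseteq\X^K$, the intervals assigned to points of $E$ in $I_\theta$ have total length $Q_\theta(E)$. Since $f_0$ is nonincreasing and $f_1$ is nondecreasing,
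\begin{align}
P_0(E)&\le A_0\big((-\infty,Q_0(E)]\big),\label{eq:up}\\
P_1(E)&\ge A_1\big((-\infty,\delta+Q_1(E)]\big).\label{eq:down}
\end{align}
In~\eqref{eq:up}, the atom accounts for any mass of $P_0$ outside the support of $Q_0$.

\emph{Step 2: recovering the marginals.} Fix $k$ and $S\subseteq\X$, and let $E$ be the event that the $k$th coordinate lies in $S$. Put $u=Q_0(E)=q_{0,k}(S)$. By assumption, $u\le\delta+Q_1(E)$. So~\eqref{eq:up} and~\eqref{eq:down} give
\[
A_0((-\infty,u])\ge p_{0,k}(S),\quad A_1((-\infty,u])\le p_{1,k}(S).
\]
Let $U$ be uniform on $[\delta,1]$, and reduce $A_0,A_1,U$ to a common finite set. By Lemma~\ref{lem:black}, there is a channel $W_k$ with $A_\theta W_k=p_{\theta,k}$ for both values of $\theta$. Define
\[
W(x_1,\dots,x_K|z)=\prod_kW_k(x_k|z),
\]
and set $P'_\theta=A_\theta W$ and $Q'=UW$. Then $P'_\theta\in\Gamma(\bp_\theta)$. By data processing, $D(Q'\|P'_\theta)\le D(U\|A_\theta)$.

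\emph{Step 3: bounding the divergences.} The set $B_\theta=I_\theta\setminus[\delta,1]$ has length $\delta$, and $\int_{B_\theta}f_\theta\le1$. Jensen's inequality gives $\int_{B_\theta}\log f_\theta\le\delta\log(1/\delta)$, where the right side is $0$ if $\delta=0$. Using~\eqref{eq:intD},
\begin{align*}
(1-\delta)D(U\|A_\theta)
&=-(1-\delta)\log(1-\delta)-\int_\delta^1\log f_\theta\\
&\le D(Q_\theta\|P_\theta)+h(\delta).\qedhere
\end{align*}
\end{proof}

The third lemma follows Csisz\'ar's argument for convex sets~\cite{Csiszar}.

\begin{lem}\label{lem:cell}
Suppose that the conditional distribution of each measurement vector, given the earlier ones, lies in $\Gamma(\bp)$. For every convex set $\mathcal C$ of marginal vectors,
\[
\Pr(\bT\in\mathcal C)\le2^{-t\inf_{\bq\in\mathcal C}J(\bq\|\bp)}.
\]
\end{lem}
\begin{proof}
Assume that the event has positive probability. Let $\mathbb P$ be the distribution of the whole sample, and let $\mathbb Q$ be $\mathbb P$ conditioned on the event. Let $P_i$ and $Q_i$ be the respective conditional distributions of the $i$th vector given the past. The chain rule and the joint convexity of $D$ give
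\begin{align*}
-\log\mathbb P(\bT\in\mathcal C)&=D(\mathbb Q\|\mathbb P)=\sum_{i=1}^t\mathbb E_{\mathbb Q}D(Q_i\|P_i)\\
&\ge tD(\bar Q\|\bar P),
\end{align*}
where $\bar Q=\frac1t\sum_i\mathbb E_{\mathbb Q}Q_i$ and $\bar P=\frac1t\sum_i\mathbb E_{\mathbb Q}P_i$. We have $\bar P\in\Gamma(\bp)$. The marginals of $\bar Q$ are $\mathbb E_{\mathbb Q}\bT$, which lies in $\mathcal C$ by convexity.
\end{proof}

\subsubsection*{Proof of (i)}

Suppose that $D(Q\|P)<\infty$ and $\eta>0$. The weak law of large numbers for the log-likelihood ratio shows that, for any events $E_t$,
\[
P^t(E_t)\ge2^{-t(D(Q\|P)+\eta)}\big(Q^t(E_t)-o(1)\big).
\]
For a sequence of tests that achieves $(\alpha,\beta)$, this has two consequences.
\begin{enumerate}
\item[(a)] If $D(Q\|P_0)<\alpha$ for some $P_0\in\cP_0$, then $Q^t(\mathcal R_t)\to1$. To see this, take $E_t=\mathcal R_t^c$ and $\eta<\alpha-D(Q\|P_0)$.
\item[(b)] If $Q^t(\mathcal R_t)\to1$, then $\beta\le D(Q\|P_1)$ for every $P_1\in\cP_1$. Here take $E_t=\mathcal R_t$ and let $\eta\to0$.
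\end{enumerate}
Together these give $\beta\le\beta^*(\alpha)$.

\subsubsection*{Proof of (ii) and (iii)}

Let $0\le\delta<1$. Suppose that the possible types are covered by $M$ disjoint convex sets, each of total variation diameter at most $\delta$. Every sensor reports the set containing its type. The reports determine a product set $\mathcal C$, which we call a cell. Accept $H_0$ when
\[
\inf_{\bq\in\mathcal C}J_0(\bq)<\alpha_\delta,\qquad\alpha_\delta=(1-\delta)\alpha-h(\delta).
\]
By Lemma~\ref{lem:cell}, every rejected cell has probability at most $2^{-t\alpha_\delta}$ under $H_0$. Hence $\mu_t\le M^K2^{-t\alpha_\delta}$.

Now let $\mathcal C$ be an accepted cell. There are $Q_0$ with marginals in $\mathcal C$ and $P_0\in\cP_0$ such that $D(Q_0\|P_0)<\alpha_\delta$. Take any $Q_1$ with marginals in $\mathcal C$ and any $P_1\in\cP_1$ with $D(Q_1\|P_1)<\infty$. Lemma~\ref{lem:glue} supplies $Q'$ and $P_\theta'$. Membership in $\cP_\theta$ depends only on the marginals, so $P'_\theta\in\cP_\theta$. Moreover, $D(Q'\|P_0')<\alpha$. Thus the triple is feasible in~\eqref{eq:beta}, and
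\[
(1-\delta)\beta^*(\alpha)\le(1-\delta)D(Q'\|P_1')\le D(Q_1\|P_1)+h(\delta).
\]
It follows that $J(\bq\|\bp)\ge(1-\delta)\beta^*(\alpha)-h(\delta)$ for all $\bq\in\mathcal C$ and $\bp\in\A_1$. Lemma~\ref{lem:cell} and a union bound give
\[
\lambda_t\le M^K2^{-t[(1-\delta)\beta^*(\alpha)-h(\delta)]}.
\]

For (ii), take $\delta=0$ and let each set consist of one type. Then $M\le(t+1)^{|\X|-1}$, and the test is~\eqref{eq:test}.

For (iii), put $m=\lceil|\X|/(2\delta)\rceil$ and let sensor $k$ report $[\lfloor mT_k(x)\rfloor]_{x\in\X}$. The distributions that give a particular report form a convex set of diameter at most $|\X|/(2m)\le\delta$. Each report is a vector of nonnegative integers with sum at most $m$. Since $m/|\X|\le1/\delta$,
\[
M\le\binom{m+|\X|}{|\X|}\le\big(e(1+1/\delta)\big)^{|\X|}\le(6/\delta)^{|\X|}.
\]
This completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:add}}\label{app:add}

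\subsubsection*{Equality of the exponents}

Data processing gives $D(Q\|P)\ge\bar D(\bq\|\bp)$ whenever $Q\in\Gamma(\bq)$ and $P\in\Gamma(\bp)$. Hence $\beta^*\ge\bar\beta$.

For the reverse inequality, fix $\bq$ and $\bp_\theta\in\A_\theta$ with $\bar D(\bq\|\bp_0)<\alpha$ and $\bar D(\bq\|\bp_1)<\infty$. Define
\[
c_\theta(x)=\frac1K\sum_kq_k(x)\log\frac{q_k(x)}{p_{\theta,k}(x)}+(\bar p_\theta(x)-\bar q(x))\log e .
\]
Then $c_\theta(x)\ge0$ and $\sum_xc_\theta(x)=\bar D(\bq\|\bp_\theta)$. Minimize $\sum_xw_xc_1(x)$ over weights $w_x\ge0$ subject to the four equations
\begin{gather*}
\sum_xw_x\bar q(x)=1,\qquad\sum_xw_xc_0(x)=\bar D(\bq\|\bp_0),\\
\sum_xw_x\big[\phi(\bp_\theta(x))-d_\theta\bar p_\theta(x)\big]=d(\bp_\theta)-d_\theta,\quad\theta=0,1.
\end{gather*}
This linear program is feasible at $w\equiv1$ and bounded below. It therefore has a basic optimal solution $w$, whose support $\mathcal S$ has at most four elements. If $d_0=0$, then $\phi(\bp_0(x))=0$ for all $x$, so one equation is vacuous and $|\mathcal S|\le3$. In either case, we can identify $\mathcal S\times\mathbb Z_K$ with a subset of $\X$.

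Put $\omega_\theta=\sum_xw_x\bar p_\theta(x)$. This is positive, because $\bar q(x)>0$ implies $\bar p_\theta(x)>0$. Read sensor indices modulo $K$, and define distributions on $\mathcal S\times\mathbb Z_K$ by
\[
U(x,j)=\frac{w_xq_j(x)}K,\qquad A_\theta(x,j)=\frac{w_xp_{\theta,j}(x)}{K\omega_\theta}.
\]
Given $(x,j)$, let sensor $k$ observe the letter $(x,j-k)$. Let $Q$ and $P_\theta$ be the resulting images of $U$ and $A_\theta$ on $\X^K$.

At the letter $(x,i)$, the vector of the $K$ marginals of $P_\theta$ is a cyclic shift of $w_x\bp_\theta(x)/(K\omega_\theta)$. Homogeneity and cyclic invariance of $\phi$ give
\[
d(P_\theta)=\frac1{\omega_\theta}\sum_xw_x\phi(\bp_\theta(x))=d_\theta+\frac{d(\bp_\theta)-d_\theta}{\omega_\theta}.
\]
Thus $P_\theta\in\cP_\theta$. Also,
\begin{align*}
D(Q\|P_\theta)&=\sum_xw_xc_\theta(x)-(\omega_\theta-1)\log e+\log\omega_\theta\\
&\le\sum_xw_xc_\theta(x)\le\bar D(\bq\|\bp_\theta).
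\end{align*}
The last step uses a constraint when $\theta=0$ and optimality of $w$ when $\theta=1$. Hence $\beta^*(\alpha)\le\bar D(\bq\|\bp_1)$, which proves $\beta^*\le\bar\beta$.

\subsubsection*{Error bounds}

Let the true marginals be $\bp$. Each type $q$ occurs at sensor $k$ with probability at most $2^{-tD(q\|p_k)}$~\cite[Theorem~11.1.4]{CT}. By convexity of the exponential function,
\[
\mathbb E\,2^{t\bar D(\bT\|\bp)}\le\frac1K\sum_k\mathbb E\,2^{tD(T_k\|p_k)}\le(t+1)^{|\X|-1}.
\]
If $\bp\in\A_0$, rejection implies $\bar D(\bT\|\bp)\ge\alpha$. If $\bp\in\A_1$, acceptance implies $\bar D(\bT\|\bp)\ge\bar\beta(\alpha)$. Markov's inequality gives both bounds. \hfill$\square$

\section{Proof of Proposition~\ref{prop:gain}}\label{app:gain}

Let $P_0\in\cP_0$ have common marginal $r$, let $P_1\in\cP_1$ have marginals $\bp$, and let $Q$ have marginals $\bq$. The log-sum inequality gives
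\[
D(q_k\|r)+D(q_k\|p_k)\ge-2\log\sum_x\sqrt{r(x)p_k(x)}.
\]
Average over $k$. Data processing, Jensen's inequality, the Cauchy--Schwarz inequality, and~\eqref{eq:hell} then give
\[
D(Q\|P_0)+D(Q\|P_1)\ge-\log\Big(1-\frac{d(\bp)}{K^2}\Big)\ge a_K .
\]
This proves $\beta^*(\alpha)\ge a_K-\alpha$.

For the second claim, use a letter $*$ and $K$ further letters indexed by $\mathbb Z_K$. For $0<y\le1$, define three joint distributions.
\begin{itemize}
\item Under $P_y$, all sensors observe $*$ with probability $1-y$. Otherwise, $j$ is uniform on $\mathbb Z_K$ and sensor $k$ observes $j+k$.
\item $Q_y$ is defined in the same way, with $j$ uniform on $\mathbb Z_K\setminus\{0\}$.
\item Under $B_y$, every sensor $k$ observes $k$ with probability $y/(K-1)$. Otherwise, all sensors observe $*$.
\end{itemize}
Direct calculation gives
\[
d(P_y)=0,\quad d(Q_y)=d(B_y)=Ky,\quad D(Q_y\|P_y)=ya_K .
\]

Let $y<z$. By statement (a) of Appendix~\ref{app:main}, the tests accept with probability tending to one under $Q_y$. Since $d(\bT)\to Ky$ in probability under $Q_y$, we get $\liminf\gamma_t\ge Ky$. As $y<z$ was arbitrary, $\liminf\gamma_t\ge Kz$.

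Consequently, the tests also accept with probability tending to one under $B_y$, for every $y<z$. Since $B_1\in\cP_1$, statement (b) and the $\chi^2$ bound on divergence give
\[
\beta\le D(B_y\|B_1)\le\frac{(1-y)^2\log e}{K-2}.
\]
Let $y\uparrow z$. \hfill$\square$

\section{Proofs of Lemmas~\ref{lem:hull} and~\ref{lem:poly}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:hull}}

The graph of $F$ is the lower convex hull of finitely many points of $[0,1]^2$, including $(0,0)$ and $(1,1)$. So $F$ is piecewise linear and nondecreasing, with $F(0)=0$ and $F(1)\le1$.

Let $U$ be uniform on $[0,1]$. Let $A$ have density $F'$ on $[0,1]$, with its remaining mass at $2$. The half-line $(-\infty,q_k(S)]$ has $U$-probability $q_k(S)$ and $A$-probability at most $p_k(S)$. By Lemma~\ref{lem:black}, some channel maps $(U,A)$ to $(q_k,p_k)$. Taking the product of these channels gives
\[
J(\bq\|\bp)\le D(U\|A)=-\int_0^1\log F'.
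\]

Conversely, take $Q\in\Gamma(\bq)$ and $P\in\Gamma(\bp)$ with $D(Q\|P)<\infty$. Arrange the ratios $P/Q$ as a positive nondecreasing step function $f$ on $[0,1]$, as in the proof of Lemma~\ref{lem:glue}. The function $u\mapsto\int_0^uf$ is convex and, by~\eqref{eq:down} with $\delta=0$, lies below all the points $(q_k(S),p_k(S))$. Hence $\int_0^u(f-F')\le0$ for every $u$. In particular, $F>0$ on $(0,1]$, so $F'>0$.

The step function $1/F'$ is positive and nonincreasing. It is thus a nonnegative combination of indicators of intervals $[0,u]$, and so
\[
\int_0^1\ln\frac f{F'}\le\int_0^1\frac{f-F'}{F'}\le0 .
\]
Therefore $D(Q\|P)=-\int\log f\ge-\int\log F'$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:poly}}

We use the following consequence of the ellipsoid method~\cite[Section~4.3]{GLS}. Suppose that a convex body contains a known ball, lies in another known ball, and has a weak membership oracle. Then the minimum of a coordinate over the body can be approximated in oracle time polynomial in the dimension, the bit lengths of the two balls, and the number of bits of accuracy.

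Mixing couplings shows that $J$ is jointly convex. It also shows that, for $0<c\le1$,
\begin{equation}\label{eq:mix}
J(\bq\|\bp')\le J(\bq\|\bp)+\log(1/c)\quad\text{if }\bp'\ge c\,\bp\text{ entrywise}.
\end{equation}
Indeed, write $\bp'=c\bp+(1-c)\mathbf r$ and mix an optimal coupling of $\bp$ with any coupling of $\mathbf r$.

Let $\mathbf u$ be the vector of uniform distributions, let $\eta=1/(4t)$, and put
\[
\Lambda(\bp)=J\big(\bT\,\|\,(1-\eta)\bp+\eta\mathbf u\big).
\]
This function is convex. By~\eqref{eq:mix}, it is continuous and satisfies $0\le\Lambda\le b$, where $b=\lceil\log(|\X|/\eta)\rceil$. The set $\A_0$ is convex and contains $\mathbf u$, so~\eqref{eq:mix} also gives
\[
J_0(\bT)\le\min_{\A_0}\Lambda\le J_0(\bT)+\frac1{2t}.
\]
It remains to minimize $y$, to within $1/(2t)$, over
\[
\mathcal B=\{(\bp,y):\bp\in\A_0,\ \Lambda(\bp)\le y\le b+2\}.
\]

Use as coordinates $y$ and the probabilities of all but one letter at each sensor. If $d_0=0$, keep only one sensor's coordinates, so that the constraint on $d$ disappears. Put $\rho=\min\{1,d_0\}$ if $d_0>0$, and $\rho=1$ otherwise. Since $d(\bp)\le\sum_{k,l}\|p_k-p_l\|$, the body $\mathcal B$ contains the ball of radius $\rho/(K|\X|)^2$ about $(\mathbf u,b+1)$. It lies in a ball of radius $K|\X|+b+2$ about the same center.

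To test membership at a rational point, check the linear constraints exactly. Evaluate $d$ by~\eqref{eq:hell} and $\Lambda$ by Lemma~\ref{lem:hull}, each to accuracy $\xi<\rho/2$. This takes time polynomial in the input length and $\log(1/\xi)$. If a computed violation exceeds $\xi$, the point is outside $\mathcal B$. Otherwise, the true violations are at most $2\xi$. Both nonlinear constraints are convex and have slack at least $\rho$ at the center. Moving a fraction $2\xi/\rho$ of the way to the center therefore brings the point into $\mathcal B$. This gives the required weak membership oracle. \hfill$\square$

\end{document}
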